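\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,a4wide,booktabs,enumerate}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}

\title{\textbf{Counting change points and regimes\\ below the detection boundary}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a multivariate process on $[0,T]$ that satisfies an invariance principle and whose drift jumps by at least $d$ at unknown deterministic times at least $\Delta$ apart. With $n=T/\Delta$, consistent segmentation requires $d^2\Delta$ to be at least of order $\log n$. We show that the change points can be counted far below this boundary, where none of them can be detected, and we determine how far. For Wiener noise, counting with error $o(n)$ is possible if and only if $d^2\Delta\gg1/\log n$. If the process switches between at most $P$ regimes, the threshold drops to $n^{-1/(2P-1)}$, and the number of regimes has the still lower threshold $n^{-1/(2P-2)}$. For finitely many regimes we obtain the minimax rates for the number of change points, the drifts and the transition counts, including their dependence on the error in the invariance principle. No model for the switching is assumed. The estimators rest on exact identities for moving sum statistics with a gap, in which the unknown locations of the changes cancel.
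\end{abstract}

\noindent\textbf{Keywords:} Data segmentation, number of change points, moving sum statistics, invariance principle, regime-switching processes, minimax rates\\[2mm]
\textbf{MSC2020 classification:} 62M99; 62C20, 62G20

\section{Introduction}
The theory of data segmentation is by now well developed. Suppose that the drift of a process on $[0,T]$ jumps by at least $d$ at times that are at least $\Delta$ apart, and put $n=T/\Delta$. All change points can be found if $d^2\Delta$ is of larger order than $\log n$, and this order cannot be lowered \citep{FMS,VFLR}. \citet{KK} attain it with moving sum (MOSUM) statistics for a large class of processes, which switch between finitely many regimes and satisfy an invariance principle. Partial sums, renewal processes and integrated diffusions belong to this class.

In recordings of neurons or ion channels, switches can be very numerous and individually faint. The interest then lies in how many regimes there are, what their drifts are, and how often the process passes from one to another. A segmentation method answers these questions by first finding the change points. This is hopeless if $d^2\Delta\to0$: for standard Wiener noise, altering the drift by $d$ on a stretch of length $\Delta$ moves the law of the data by at most $d\sqrt\Delta/2$ in total variation.

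We show that the questions can nevertheless be answered. For Wiener noise the thresholds are as follows. The first line is known. Each of the others is proved below by matching upper and lower bounds.
\begin{center}
\begin{tabular}{llc}
\toprule
Aim & Regimes & Threshold for $d^2\Delta$\\
\midrule
find every change point & arbitrary & $\log n$\\
count the change points up to $o(n)$ & arbitrary & $1/\log n$\\
count the change points up to $o(n)$ & at most $P$ & $n^{-1/(2P-1)}$\\
estimate drifts and transition counts & at most $P$, separated & $n^{-1/(2P-1)}$\\
find the number of regimes & at most $P$, separated & $n^{-1/(2P-2)}$\\
\bottomrule
\end{tabular}
\end{center}
For example, take a time series with two unknown bounded means, independent errors with bounded sixth moments, and segments of at least $16$ observations. Its change points can be counted up to $o(T)$ as soon as the two means differ by $d\gg T^{-1/6}$.

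The basic idea is simple. Around a change point, the mean of a MOSUM statistic is a triangle. If a gap is left between the two windows, it becomes a trapezium with the same flanks. Apply any function to both statistics, integrate over time and subtract. The flanks cancel, and what remains in expectation is a sum over the change points that does not involve their locations.

\subsection*{Connection to existing work}
MOSUM estimators for the number and locations of changes are studied by \citet{Messer}, \citet{EK}, \citet{KK} and \citet{CK}. \citet{BHM} exploit a finite set of levels for segmentation. \citet{JW} and \citet{DW} obtain sharp detection constants under familywise and false discovery control, and \citet{HR} give distribution-free inference on the number of changes. We know of no earlier consistent estimator of this number for an unknown deterministic segmentation with $d^2\Delta\to0$.

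The quadratic case of our identities is known. Expected sums of squared differences are affine in the lag, which \citet{MS} and \citet{HNX} use to separate the variance from the sum of squared jumps. We extend this to arbitrary functions and to products of any order. This gives access to the whole empirical distribution of the jumps and of the transitions.

If the changes are confined to a known grid of mesh $\Delta$, the problem reduces to a Gaussian sequence model. There, \citet{Jin} and \citet{CV} estimate the number of non-zero means by Fourier methods. For mixtures with $P$ components, the method of moments and the exponent $2P-1$ are treated by \citet{Lindsay}, \citet{HK} and \citet{WY}. We borrow the Fourier kernel, the use of polynomial interpolation and the moment-matching lower bounds from this literature. Our upper bounds show that the thresholds of the grid model persist when the segmentation is unknown and cannot be estimated. To count transitions we also need a bivariate moment comparison inequality (Proposition~\ref{prop_moment}), which requires neither separated atoms nor lower bounds on their weights. Moments of consecutive observations are also used for hidden Markov and related models \citep{HKZ,GR}. Those results concern a random state sequence in discrete time, in which no observation straddles a switch.

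\subsection*{Organization of the material}
Section~\ref{sec_model} describes the model and gives examples. Section~\ref{sec_proc} contains the two identities and the estimators built on them. The minimax rates are stated in Section~\ref{sec_rates}, and Section~\ref{sec_disc} discusses what remains open. All proofs are in Appendix~\ref{sec_proofs}.

\section{Multiple change point problem}\label{sec_model}
\subsection{Model}
A \emph{signal} $\vt$ consists of change points $0=c_0<c_1<\dots<c_{q+1}=T$, together with a drift $\mu_i\in\R^p$ and a covariance matrix $\Sigma_i$ for each segment $(c_i,c_{i+1}]$. The distinct pairs $(\mu_i,\Sigma_i)$ are its \emph{regimes}, and $P(\vt)$ is their number. All signals are deterministic and satisfy
\[
c_{i+1}-c_i\ge\Delta\quad(0\le i\le q),\qquad \|\mu_i-\mu_{i-1}\|\ge d\quad(1\le i\le q).
\]
Decreasing $\Delta$ slightly, we take $n=T/\Delta$ to be an integer. For fixed $P\ge2$ and $\kappa>0$ we consider three classes.
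\begin{itemize}
\item $\Theta_\infty$ contains the signals with any number of regimes and $\Sigma_i=I_p$ for all $i$.
\item $\Theta_P$ contains the signals with at most $P$ regimes and $\|\Sigma_i\|\le1$ for all $i$. The covariances are unknown and may differ between regimes.
\item $\Theta_P^*$ contains the \emph{separated} signals in $\Theta_P$: the drifts of any two regimes are at least $d$ apart, and each regime is active for a total time of at least $\kappa T$.
\end{itemize}
There is no upper bound on the jumps or on the lengths of the segments.

Let $W^\vt$ be the continuous process that starts at zero and has independent Gaussian increments, with drift $\mu_i$ and covariance $\Sigma_i$ per unit time on $(c_i,c_{i+1}]$. We observe a c\`adl\`ag process $(Z_t)_{0\le t\le T}$ with $Z_0=0$. It has to be close to $W^\vt$ only on average over the \emph{cells} $I_j=[(j-1)\Delta,j\Delta]$.

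\begin{Assumption}\label{ass_inv}
The processes $Z$ and $W^\vt$ can be defined on one probability space in such a way that $\E\cR\le\rho$, where
\[
\cR=\frac1n\sum_{j=1}^n\min\Big\{1,\ \Delta^{-1/2}\sup_{s,t\in I_j}\big\|(Z_t-Z_s)-(W^\vt_t-W^\vt_s)\big\|\Big\}.
\]
\end{Assumption}

The results are expressed through a signal level and a noise level,
\[
\eps=\min\{1,d\sqrt\Delta\},\qquad \gamma=n^{-1/2}+\rho,
\]
and we assume $\gamma\le1/e$. We write $k=2P-1$. The letters $c$ and $C$ without index denote small and large positive constants. They depend only on $p$ and, where these occur, on $P$, $\kappa$ and the bound $M$ in Assumption~\ref{ass_mart}. The \emph{worst-case risk} over a class is the supremum over all its signals and all processes that satisfy Assumption~\ref{ass_inv}.

\subsection{Examples}\label{sec_examples}
\subsubsection{Wiener processes and partial sums}
Wiener processes with switching drift have $\rho=0$. For univariate partial sums of i.i.d.\ errors with an exponential moment, and integer $\Delta\ge2$, the coupling of \citet{KMT} can be applied in each cell separately. It gives $\rho=O(\Delta^{-1/2}\log\Delta)$, however large $T$ is. Here and below, partial sums are linearly interpolated and have integer change points.

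\subsubsection{Regimes with a strong invariance principle}
In the model of \citet{KK}, the increments of $Z$ are taken in turn from $P$ processes. After centring, these are jointly within $O_P(r_T)$ of a Wiener process, uniformly on $[0,T]$. Renewal processes and integrated diffusions are covered in this way. We rescale so that the covariances have norm at most one, and assemble $W^\vt$ from the approximating Wiener process. A cell has at most one change point in its interior, so $\cR=O_P(r_T/\sqrt\Delta)$. Our proofs bound the effect of $\cR$ pathwise. Hence the upper bounds for finitely many regimes hold for this model as rates in probability, with $\rho=r_T/\sqrt\Delta$.

\section{Estimation procedure}\label{sec_proc}
\subsection{Moving sum statistics with a gap}\label{sec_gap}
For the class $\Theta_\infty$ we use the bandwidth $h=\Delta/3$ and the statistics
\[
M^{(j)}_t=\frac1{\sqrt{2h}}\big[(Z_{t+(j+1)h}-Z_{t+jh})-(Z_t-Z_{t-h})\big],\qquad j=0,1.
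\]
Thus $M^{(0)}$ is the usual MOSUM statistic, while $M^{(1)}$ skips a stretch of length $h$. For bounded measurable $f:\R^p\to\R$ put
\begin{equation}\label{eq_qtilde}
\tilde q=\frac1h\int_h^{T-2h}\big[f(M_t^{(0)})-f(M_t^{(1)})\big]\dd t .
\end{equation}

\begin{Proposition}\label{prop_gap}
Let $\vt\in\Theta_\infty$ and $Z=W^\vt$. Put $F(x)=\E f(x+G)$ with $G\sim N(0,I_p)$. Then
\[
\E\tilde q=\sum_{i=1}^q\Big[F(0)-F\big(\sqrt{h/2}\,(\mu_i-\mu_{i-1})\big)\Big].
\]
\end{Proposition}

To count the changes, $F$ should equal one at the origin and be small at the jumps. Given $\lambda\ge1$, let $V$ be the average of $\max\{1,\lfloor\lambda\eps/3\rfloor\}$ independent vectors, each uniform on the unit ball. From now on $\tilde q$ denotes \eqref{eq_qtilde} with the deterministic function
\begin{equation}\label{eq_f}
f(y)=\E\big[e^{\lambda^2\|V\|^2/2}\cos(\lambda\langle V,y\rangle)\big].
\end{equation}

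\subsection{Products of moving sums}\label{sec_prod}
For finitely many regimes we use several windows. Let $h=\Delta/B$ with a constant $B\ge8P$. For a real function $m$ on $[0,T-h]$ define
\[
A_{l,s}(m)=\frac1T\int_0^{T-\Delta/2}\prod_{\substack{0\le j\le l\\ j\ne s}}m(t+2jh)\dd t,\qquad 1\le s\le l\le k .
\]
We write $A(m)$ for the vector of these numbers and $|\cdot|_\infty$ for the maximum norm.

In the next result, $m(t)$ stands for the mean of some function of $Z_{t+h}-Z_t$. It is constant while the window stays within a segment, and it takes other values while the window passes over a change point.

\begin{Proposition}\label{prop_prod}
Let $m$ be measurable with $|m|\le1$ and $m=\theta_i$ on $[c_i,c_{i+1}-h]$ for $0\le i\le q$. Suppose that for $1\le i\le q$
\begin{equation}\label{eq_tau}
\int_{c_i-h}^{c_i}(m(t)-\theta_{i-1})\dd t=\tau_i(\theta_i-\theta_{i-1})\qquad\text{with }|\tau_i|\le\Delta/4 .
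\end{equation}
Put $\tau_0=0$, $\tau_{q+1}=\Delta/2$ and
\[
\nu=\frac1T\sum_{i=0}^q(c_{i+1}-c_i+\tau_i-\tau_{i+1})\,\delta_{\theta_i},\qquad
\Lambda=\frac1n\sum_{i=1}^q\big(\delta_{(\theta_{i-1},\theta_i)}-\delta_{(\theta_{i-1},\theta_{i-1})}\big).
\]
Then
\begin{equation}\label{eq_identity}
A_{l,s}(m)=\int x^l\dd\nu+\frac2B\sum_{r=1}^{l-1}\big(1+1_{\{r=s\}}\big)\int x^ry^{l-r}\dd\Lambda .
\end{equation}
Moreover, the $i$th weight in $\nu$ is at least $(c_{i+1}-c_i)/(4T)$, and
\begin{equation}\label{eq_dom}
|\Lambda\{(x,y)\}|\le4\min(\nu\{x\},\nu\{y\})\qquad\text{for all }x,y.
\end{equation}
\end{Proposition}

The windows that straddle a change point make up a fixed fraction of all windows when $q\asymp n$. By \eqref{eq_identity} they create no spurious levels: they act exactly like a shift of $c_i$ by $\tau_i$. Off the diagonal, $n\Lambda$ counts the transitions between levels, and its mixed moments are multiples of the differences $A_{l,s}-A_{l,l}$.

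\subsection{Estimators for finitely many regimes}\label{sec_est}
Let $\omega=(v,b)$ be uniformly distributed on the product of the unit ball of $\R^p$ and $[0,2\pi]$, and write $\mathrm d\omega$ for this distribution. Put
\begin{gather*}
\chi_\omega(y)=\cos(\langle v,y\rangle+b),\\
U^\omega(t)=\chi_\omega\Big(\frac{Z_{t+h}-Z_t}{\sqrt h}\Big),\qquad
m^{\omega,\vt}(t)=\E\,\chi_\omega\Big(\frac{W^\vt_{t+h}-W^\vt_t}{\sqrt h}\Big).
\end{gather*}
The constant $B=B(p,P)$ is fixed in Lemma~\ref{lem_faithful}. The estimator $\hat\vt$ is a signal that minimises
\begin{equation}\label{eq_crit}
D(\vt')=\int\big|A(U^\omega)-A(m^{\omega,\vt'})\big|_\infty\dd\omega
\end{equation}
up to $1/n$ over the class under consideration, $\Theta_P$ or $\Theta_P^*$. By separability of $L^1(\mathrm d\omega)$ it can be chosen measurably from a countable set. We write $\hat q$ for its number of change points.

The fitted change point locations have no meaning. The proof of Proposition~\ref{prop_prod} shows that \eqref{eq_crit} depends on $\vt'$ only through its regimes, their total durations, the transition counts and the final regime. The dimension of the minimisation therefore does not grow with $T$.

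\section{Minimax rates of the estimation procedure}\label{sec_rates}
We begin with the number of change points for finitely many regimes. Regimes may be arbitrarily rare here, and two regimes that are never adjacent may be arbitrarily close.

\begin{Theorem}\label{thm_count}\
\begin{enumerate}[(a)]
\item Let $\vt\in\Theta_P$ and let Assumption~\ref{ass_inv} hold. Then
\[
\E|\hat q-q|\le C\,n\,\min\Big\{1,\frac{\gamma}{\eps^{2P-1}}\Big\}.
\]
\item If $d^2\Delta\le c$ and $n\ge C$, then every estimator of $q$ has worst-case risk at least $c\,n\min\{1,\gamma/\eps^{2P-1}\}$ over $\Theta_P$.
\end{enumerate}
\end{Theorem}

For separated signals we recover the whole switching structure. Let $\mu^{(a)}$ be the drift of regime $a$, and let $N_{ab}$ be the number of switches from $a$ to $b$. Define the loss
\[
\cL(\vt,\vt')=1\wedge\min_\sigma\Big\{\max_a\frac{\|\mu^{(a)}-\mu'^{(\sigma a)}\|}d+\max_{a\ne b}\frac{|N_{ab}-N'_{\sigma a,\sigma b}|}n\Big\},
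\]
where $\sigma$ runs over the bijections between the two sets of regimes. If there is none, the loss is one.

\begin{Theorem}\label{thm_regimes}\
\begin{enumerate}[(a)]
\item Let $\vt\in\Theta_P^*$ and let Assumption~\ref{ass_inv} hold. Then
\[
\Prob\big(P(\hat\vt)\ne P(\vt)\big)\le\frac{C\gamma}{\eps^{2P-2}},\qquad
\E\cL(\vt,\hat\vt)\le C\min\Big\{1,\frac{\gamma}{\eps^{2P-1}}\Big\}.
\]
\item Let $d^2\Delta\le c$ and $n\ge C$, and let $\kappa$ be below a constant that depends only on $P$. Then every estimator has worst-case $\cL$-risk at least $c\min\{1,\gamma/\eps^{2P-1}\}$ over $\Theta_P^*$. If $\eps^{2P-2}\le c\gamma$, then every estimator of $P(\vt)$ has worst-case error probability at least $1/7$.
\end{enumerate}
\end{Theorem}

The next theorem concerns the classical model, in which no level needs to occur twice.

\begin{Theorem}\label{thm_infty}\
\begin{enumerate}[(a)]
\item Let $\vt\in\Theta_\infty$ and let Assumption~\ref{ass_inv} hold. Then for every $\lambda\ge1$
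\[
\E|\tilde q-q|\le C\big(q\,e^{-c\lambda\eps}+n\gamma\lambda e^{\lambda^2/2}\big).
\]
For $\lambda^2=\log(1/\gamma)$ this is at most $Cn\exp\big(-c\,\eps\sqrt{\log(1/\gamma)}\big)$.
\item If $d^2\Delta\le1$ and $n\ge C$, then every estimator of $q$ has worst-case risk at least $cn\exp\big(-C\eps\sqrt{\log(1/\gamma)}\big)$ over $\Theta_\infty$.
\end{enumerate}
\end{Theorem}

\begin{Remark}[Thresholds]
Let $\gamma\to0$. By Theorems~\ref{thm_count} and~\ref{thm_infty}, an estimator of $q$ with worst-case risk $o(n)$ exists if and only if
\[
d^2\Delta\,\gamma^{-2/(2P-1)}\to\infty\quad\text{for }\Theta_P,\qquad\qquad
d^2\Delta\,\log(1/\gamma)\to\infty\quad\text{for }\Theta_\infty .
\]
Taking $\rho=0$ here and in Theorem~\ref{thm_regimes} gives the table in the introduction. The relative error tends to zero whenever $q\asymp n$, and often for much smaller $q$. For $\rho=0$, we have $\hat q/q\to1$ in probability if $q\gg\sqrt n/\eps^{2P-1}$. Likewise $\tilde q/q\to1$ if $q\ge n^{1/2+a}$ for some fixed $a>0$, $\lambda^2=a\log n$ and $d^2\Delta\log n\to\infty$.
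\end{Remark}

The term $\rho$ is the price of knowing nothing but an invariance principle. One might suspect that it comes from the averaging in Assumption~\ref{ass_inv}. Up to a logarithmic factor, however, it is also needed under the uniform approximation used by \citet{KK}. The condition $r^2\log n\le\Delta$ below is implied by their bandwidth condition.

\begin{Theorem}\label{thm_sup}
Let $n\ge C$, $r^2\log n\le\Delta$ and $\eps^{2P-1}\le c\,(r/\sqrt\Delta)(\log n)^{1-P}$. For every estimator of $q$ there are $\vt\in\Theta_P$ and a process with $\sup_{t\le T}\|Z_t-W_t^\vt\|\le r$ for which its risk is at least $cn$.
\end{Theorem}

On the other hand, $\rho$ disappears if the noise in a window can hardly be predicted from the more distant past. No Gaussian approximation is needed in that case.

\begin{Assumption}\label{ass_mart}
We have $\E Z_t=\E W^\vt_t$ for all $t$, and all drifts are within $M/\sqrt\Delta$ of a known point $\mu_*$. With $h=\Delta/(8P)$, the variables $\xi_t=h^{-1/2}\big(Z_{t+h}-Z_t-\E(Z_{t+h}-Z_t)\big)$ satisfy
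\[
\|\xi_t\|_{L^{2k}}\le M,\qquad\big\|\E(\xi_t\mid Z_s,\,s\le t-h)\big\|_{L^{2k}}\le Mn^{-1/2}.
\]
\end{Assumption}

\begin{Theorem}\label{thm_mart}
Replace Assumption~\ref{ass_inv} by Assumption~\ref{ass_mart}. Define $\hat\vt$ with $B=8P$ and $\chi_\omega(y)=\langle v,y-\sqrt h\mu_*\rangle/M$, and restrict the fit to drifts within $M/\sqrt\Delta$ of $\mu_*$. Then Theorems~\ref{thm_count}(a) and~\ref{thm_regimes}(a) hold with $\gamma=n^{-1/2}$.
\end{Theorem}

\begin{Remark}
For Poisson processes and for partial sums of martingale differences, the conditional expectation in Assumption~\ref{ass_mart} vanishes once $h\ge1$. So $\Delta$ may stay bounded. By Lemma~2.1 of \citet{McLeish}, the two norm bounds also hold if the increments are uniformly exponentially strongly mixing, $\xi_t$ is bounded in $L^{4P}$ and $\Delta/\log n\to\infty$. In these situations the rates for Wiener noise are attained.
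\end{Remark}

\section{Discussion and Outlook}\label{sec_disc}
The separation rate $\log n$ limits the localisation of change points, but much can be learned about the switching below it. Without any structure on the levels, the changes can be counted down to the reciprocal rate $1/\log n$. Finitely many regimes, as in the model of \citet{KK}, lower the threshold by a power of $n$.

Several questions remain. Like a single-bandwidth MOSUM procedure, our estimators need a valid lower bound $\Delta$ on the spacing. Some condition of this kind is unavoidable, because very short excursions change $q$ and hardly affect the law of the data. A data-driven choice of $\Delta$ would still be useful. We have not matched the constants in the exponents of Theorem~\ref{thm_infty}, nor closed the logarithmic gap in Theorem~\ref{thm_sup}. Finally, our constants grow quickly with $P$, and we have not studied the estimators numerically.

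\begin{thebibliography}{99}\small
\bibitem[Ambrosio et al.(2008)]{AGS} Ambrosio, L., Gigli, N. and Savar\'e, G. (2008). \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed. Birkh\"auser.
\bibitem[Behr et al.(2018)]{BHM} Behr, M., Holmes, C. and Munk, A. (2018). Multiscale blind source separation. \emph{Ann. Statist.} 46, 711--744.
\bibitem[Carpentier and Verzelen(2019)]{CV} Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. \emph{Ann. Statist.} 47, 93--126.
\bibitem[Cho and Kirch(2022)]{CK} Cho, H. and Kirch, C. (2022). Two-stage data segmentation permitting multiscale change points, heavy tails and dependence. \emph{Ann. Inst. Statist. Math.} 74, 653--684.
\bibitem[Davis and Walther(2026)]{DW} Davis, L. and Walther, G. (2026). An optimal false discovery rate controlling procedure for changepoint detection. arXiv:2608.00219.
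\bibitem[Eichinger and Kirch(2018)]{EK} Eichinger, B. and Kirch, C. (2018). A MOSUM procedure for the estimation of multiple random change points. \emph{Bernoulli} 24, 526--564.
\bibitem[Frick et al.(2014)]{FMS} Frick, K., Munk, A. and Sieling, H. (2014). Multiscale change point inference. \emph{J. R. Stat. Soc. B} 76, 495--580.
\bibitem[Gassiat and Rousseau(2016)]{GR} Gassiat, E. and Rousseau, J. (2016). Nonparametric finite translation hidden Markov models and extensions. \emph{Bernoulli} 22, 193--212.
\bibitem[Hao et al.(2023)]{HNX} Hao, N., Niu, Y. S. and Xiao, H. (2023). Equivariant variance estimation for multiple change-point model. \emph{Electron. J. Stat.} 17, 3811--3853.
\bibitem[Heinrich and Kahn(2018)]{HK} Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.} 46, 2844--2870.
\bibitem[Hore and Ramdas(2026)]{HR} Hore, R. and Ramdas, A. (2026). Distribution-free inference on the number of changepoints. arXiv:2609.08234.
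\bibitem[Hsu et al.(2012)]{HKZ} Hsu, D., Kakade, S. M. and Zhang, T. (2012). A spectral algorithm for learning hidden Markov models. \emph{J. Comput. System Sci.} 78, 1460--1480.
\bibitem[Jang and Walther(2024)]{JW} Jang, J. and Walther, G. (2024). Fast and optimal changepoint detection and localization using Bonferroni triplets. arXiv:2410.14866.
\bibitem[Jin(2008)]{Jin} Jin, J. (2008). Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. \emph{J. R. Stat. Soc. B} 70, 461--493.
\bibitem[Kirch and Klein(2021)]{KK} Kirch, C. and Klein, P. (2021). Moving sum data segmentation for stochastics processes based on invariance. arXiv:2101.04651.
\bibitem[Koml\'os et al.(1975)]{KMT} Koml\'os, J., Major, P. and Tusn\'ady, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. \emph{Z. Wahrsch. verw. Gebiete} 32, 111--131.
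\bibitem[Lindsay(1989)]{Lindsay} Lindsay, B. G. (1989). Moment matrices: applications in mixtures. \emph{Ann. Statist.} 17, 722--740.
\bibitem[McLeish(1975)]{McLeish} McLeish, D. L. (1975). A maximal inequality and dependent strong laws. \emph{Ann. Probab.} 3, 829--839.
\bibitem[Messer et al.(2014)]{Messer} Messer, M., Kirchner, M., Schiemann, J., Roeper, J., Neininger, R. and Schneider, G. (2014). A multiple filter test for the detection of rate changes in renewal processes with varying variance. \emph{Ann. Appl. Stat.} 8, 2027--2067.
\bibitem[Moser(1965)]{Moser} Moser, J. (1965). On the volume elements on a manifold. \emph{Trans. Amer. Math. Soc.} 120, 286--294.
\bibitem[M\"uller and Stadtm\"uller(1999)]{MS} M\"uller, H.-G. and Stadtm\"uller, U. (1999). Discontinuous versus smooth regression. \emph{Ann. Statist.} 27, 299--337.
\bibitem[Verzelen et al.(2023)]{VFLR} Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. \emph{Ann. Statist.} 51, 1586--1610.
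\bibitem[Wu and Yang(2020)]{WY} Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48, 1981--2007.
\end{thebibliography}

\appendix
\section{Appendix: Proofs}\label{sec_proofs}
We start with the deterministic inequality that converts moments into transition counts. The \emph{$g$-clusters} of a finite subset of $\R$ are obtained by cutting it between any two neighbours that are at least $g$ apart.

\begin{Proposition}\label{prop_moment}
Let $S,S'\subset[-1,1]$ be non-empty sets of at most $P$ points each. Let $\nu,\nu'$ be finite measures on $S,S'$, and let $\Lambda,\Lambda'$ be signed measures on $S\times S$, $S'\times S'$. Suppose that $(\nu',\Lambda')$ satisfies \eqref{eq_dom}, and that all moments of $\nu-\nu'$ and $\Lambda-\Lambda'$ of total degree at most $2P-1$ are bounded in absolute value by $\eta$. Then for $0<g\le1$ and any two $g$-clusters $K_1,K_2$ of $S\cup S'$,
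\[
|(\Lambda-\Lambda')(K_1\times K_2)|\le C\eta\,g^{-(2P-1)} .
\]
\end{Proposition}

\begin{proof}
\emph{Step 1: Reduction.} A cluster $K$ has diameter less than $2Pg$. Consider the circle in $\mathbb C$ that has $[\min K-g/2,\max K+g/2]$ as a diameter. It has length at most $Cg$, encloses no other cluster, and keeps distance at least $g/2$ from $S\cup S'$. By Cauchy's formula in both variables, it suffices to show for $z,\zeta$ on such circles that
\begin{equation}\label{eq_resolvent}
\Big|\int\frac{\mathrm d(\Lambda-\Lambda')(x,y)}{(z-x)(\zeta-y)}\Big|\le C\eta g^{-2P-1}.
\end{equation}
For nodes $x_1,\dots,x_m$ and $\pi_j(x)=\prod_{i\le j}(x-x_i)$, Newton's formula reads
\begin{equation}\label{eq_newton}
\frac1{z-x}=\sum_{j=0}^{m-1}\frac{\pi_j(x)}{\pi_{j+1}(z)}+\frac{\pi_m(x)}{\pi_m(z)(z-x)}.
\end{equation}
Take all points of $S$ as nodes. Write $\pi$ for $\pi_m$, $Q_z(x)$ for the sum and $r_z(x)$ for the remainder. Then $|\pi(z)|\ge cg^P$, the polynomial $Q_z$ has degree at most $P-1$ and coefficients bounded by $Cg^{-P}$, and $r_z$ vanishes on $S$. We have
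\begin{equation}\label{eq_split}
\frac1{(z-x)(\zeta-y)}=Q_z(x)Q_\zeta(y)+\frac{r_z(x)}{\zeta-y}+\frac{r_\zeta(y)}{z-x}-r_z(x)r_\zeta(y).
\end{equation}
The first term contributes at most $C\eta g^{-2P}$ to \eqref{eq_resolvent}. The others vanish on $S\times S$, so only their integrals against $\Lambda'$ remain.

Let $f(x)$ and $F(x,y)$ be polynomials of total degree at most $P-1$ with coefficients bounded by $a$. Since $\pi$ vanishes on $S$, the assumption on the moments gives
\begin{equation}\label{eq_star}
\Big|\int\pi f\dd\nu'\Big|+\Big|\int\pi(x)F(x,y)\dd\Lambda'\Big|\le Ca\eta .
\end{equation}
Choosing $f$ to vanish at all points of $S'$ but one, we get
\begin{equation}\label{eq_point}
\nu'\{y\}\,|\pi(y)|\prod_{y'\in S'\setminus\{y\}}|y-y'|\le C\eta\qquad(y\in S').
\end{equation}

\emph{Step 2: The last term of \eqref{eq_split}.} By \eqref{eq_dom}, its integral is bounded in modulus by $C\int(|r_z|^2+|r_\zeta|^2)\dd\nu'$. On the real line $|r_z|^2=\pi f/\pi(z)$, where
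\[
f(x)=\frac{r_{\bar z}(x)}{z-x}=\frac1{(z-x)(\bar z-x)}-\frac{Q_{\bar z}(z)}{z-x}+\frac{Q_{\bar z}(z)-Q_{\bar z}(x)}{z-x}.
\]
The third summand is a polynomial of degree at most $P-2$ with coefficients bounded by $Cg^{-P}$. As the nodes are real, $|\pi_j(z)|=|\pi_j(\bar z)|$, and so $|Q_{\bar z}(z)|\le2P/g$.

A divided difference of order $j$ of $1/(z-x)$ on $S'$ is a product of $j+1$ factors $1/(z-y)$ with $y\in S'$. By Leibniz's rule, the divided differences of order $j$ of the first two summands are therefore at most $Cg^{-j-2}$. Hence $f$ agrees on $S'$ with a polynomial of degree at most $P-1$ whose coefficients are bounded by $Cg^{-P-1}$. Now \eqref{eq_star} gives $\int|r_z|^2\dd\nu'\le C\eta g^{-2P-1}$, and the same holds for $\zeta$.

\emph{Step 3: The middle terms of \eqref{eq_split}.} The assumptions are symmetric in $x$ and $y$, and $|\pi(z)|\ge cg^P$. So it is enough to prove
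\begin{equation}\label{eq_middle}
\Big|\int\frac{\pi(x)}{(z-x)(\zeta-y)}\dd\Lambda'\Big|\le C\eta g^{-P-1}.
\end{equation}
List $S'=\{y_1,\dots,y_N\}$ in Leja order: with $u_m(y)=\prod_{j\le m}(y-y_j)$, the point $y_{m+1}$ maximises $|u_m|$ on $S'$. Suppose that $f_m$ interpolates data bounded by one at $y_1,\dots,y_m$. The next interpolant is obtained by adding $u_m/u_m(y_{m+1})$ times a number of modulus at most $1+|f_m(y_{m+1})|$. By induction $|f_m|\le2^m-1$ on $S'$. For the Lagrange polynomials this yields
\begin{equation}\label{eq_leja}
|u_m(y_b)|\le2^m|y_b-y_a|\prod_{j\le m,\,j\ne a}|y_a-y_j|\qquad(a\le m<b).
\end{equation}

Put $v_m(x)=\prod_{j>m}(x-y_j)$. Formula \eqref{eq_newton} with the nodes in reverse order gives
\[
\frac1{z-x}=\sum_{m=1}^N\frac{v_m(x)}{v_{m-1}(z)}\qquad(x\in S').
\]
Multiply by $1/(\zeta-y)$, and in the $m$th summand expand this factor by \eqref{eq_newton} with nodes $y_1,\dots,y_m$. The polynomial part of the product has total degree at most $(N-m)+(m-1)\le P-1$. Its coefficients are bounded by $Cg^{-(N-m+1)-m}\le Cg^{-P-1}$. By \eqref{eq_star}, its contribution obeys \eqref{eq_middle}.

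The remainder contributes
\[
\sum_{a\le m<b}\Lambda'\{(y_a,y_b)\}\,\frac{\pi(y_a)\,v_m(y_a)\,u_m(y_b)}{v_{m-1}(z)\,u_m(\zeta)\,(\zeta-y_b)} .
\]
By \eqref{eq_dom}, \eqref{eq_leja} and \eqref{eq_point}, each summand has modulus at most
\[
C\eta\,\frac{|\zeta-y_a|+|\zeta-y_b|}{|v_{m-1}(z)\,u_m(\zeta)\,(\zeta-y_b)|}.
\]
The denominator has $N+2$ factors, each at least $g/2$, and both $|\zeta-y_a|$ and $|\zeta-y_b|$ are among them. The summand is thus at most $C\eta g^{-N-1}$, which proves \eqref{eq_middle}.
\end{proof}

\subsection{Proofs of Section \ref{sec_proc}}
\begin{proof}[Proof of Proposition \ref{prop_gap}]
The vector $M_t^{(j)}$ is normal with covariance $I_p$. Its mean vanishes outside the intervals $[c_i-(j+1)h,c_i+h]$, which lie in $[h,T-2h]$ and have disjoint interiors. On the $i$th interval the mean moves linearly from $0$ to $\sqrt{h/2}\,(\mu_i-\mu_{i-1})$ in time $h$, stays there for time $jh$, and returns linearly to $0$ in time $h$. In the integral of $\E f(M_t^{(j)})-F(0)$, the linear pieces contribute the same amount for $j=0$ and $j=1$. The difference comes from the constant pieces.
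\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_prod}]
Let $t=t_1<\dots<t_l$ be the arguments in the product that defines $A_{l,s}$. Their spacings are $t_{r+1}-t_r=2h(1+1_{\{r=s\}})$. Since $t_l-t_1+h\le\Delta/2$, the interval $[t_1,t_l+h]$ contains at most one change point. Let $\bar m=\theta_i$ on $[c_i,c_{i+1})$.

The product $\prod_r\bar m(t_r)$ equals $\bar m(t)^l$ unless $t_r<c_i\le t_{r+1}$ for some $r$ and $i$. In that case it is $\theta_{i-1}^r\theta_i^{l-r}$, while $\bar m(t)^l=\theta_{i-1}^l$. Hence
\[
T A_{l,s}(\bar m)=\int_0^{T-\Delta/2}\bar m(t)^l\dd t+\sum_{r=1}^{l-1}2h(1+1_{\{r=s\}})\sum_{i=1}^q\big(\theta_{i-1}^r\theta_i^{l-r}-\theta_{i-1}^l\big).
\]
The functions $m$ and $\bar m$ differ only on the intervals $(c_i-h,c_i)$. If $t_r$ lies in the $i$th of them, then $m$ equals $\theta_{i-1}$ at all earlier arguments and $\theta_i$ at all later ones. By \eqref{eq_tau},
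\[
T\big(A_{l,s}(m)-A_{l,s}(\bar m)\big)=\sum_{i=1}^q\tau_i(\theta_i-\theta_{i-1})\sum_{r=1}^l\theta_{i-1}^{r-1}\theta_i^{l-r}=\sum_{i=1}^q\tau_i(\theta_i^l-\theta_{i-1}^l).
\]
No boundary terms occur, because the values of $t$ affected by $c_i$ lie in $[c_i-\Delta/2,c_i]$. Adding the two displays gives \eqref{eq_identity}.

The bound on the weights follows from $\tau_{i+1}-\tau_i\le3\Delta/4$. In particular each segment has weight at least $1/(4n)$. Finally, $n|\Lambda\{(x,y)\}|$ is at most the number of segments with level $x$, and also at most the number with level $y$. This gives \eqref{eq_dom}.
\end{proof}

\subsection{Proofs of Section \ref{sec_rates}: upper bounds}
A window of length $h\le\Delta$ lies within two neighbouring cells. Therefore
\begin{equation}\label{eq_perturb}
\frac1T\int_0^{T-h}\min\big\{1,\Delta^{-1/2}\|(Z_{t+h}-Z_t)-(W^\vt_{t+h}-W^\vt_t)\|\big\}\dd t\le2\cR .
\end{equation}
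For a regime $a$, let $\theta^{(a)}$ be the value of $m^{\omega,\vt}$ on windows inside that regime. The following lemma shows that a typical $\omega$ keeps the regimes apart.

\begin{Lemma}\label{lem_faithful}
There are $B\ge8P$ and $\beta\in(0,1]$, depending only on $p$ and $P$, with the following property. For any $\vt,\vt'\in\Theta_P$ there is a set of $\omega$ of measure at least $1/2$ on which $m^{\omega,\vt}$ and $m^{\omega,\vt'}$ satisfy \eqref{eq_tau} and
\begin{equation}\label{eq_faithful}
|\theta^{(a)}-\theta^{(a')}|\ge\beta\min\big\{1,\sqrt\Delta\,\|\mu^{(a)}-\mu^{(a')}\|\big\}
\end{equation}
for all regimes $a,a'$ that occur in $\vt$ or $\vt'$.
\end{Lemma}

\begin{proof}
We have $\theta^{(a)}=\operatorname{Re}e^{\mathrm ib+\psi_a}$ with $\psi_a=\mathrm i\sqrt h\langle v,\mu^{(a)}\rangle-\langle v,\Sigma^{(a)}v\rangle/2$, so that $\operatorname{Re}\psi_a\in[-1/2,0]$. For a pair of regimes put $x=\sqrt h\|\mu^{(a)}-\mu^{(a')}\|$ and $y=|\operatorname{Re}(\psi_a-\psi_{a'})|$. Then $\operatorname{Im}(\psi_a-\psi_{a'})=xv_1$, where $v_1$ is a component of $v$ and has a density on $[-1,1]$ bounded by $C$. Moreover
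\[
|e^{\psi_a}-e^{\psi_{a'}}|^2\ge e^{-1}\big(y^2+4\sin^2(xv_1/2)\big).
\]
For $u>0$, the set where $|\sin(xv_1/2)|<u\min\{1,x\}$ has measure at most $Cu$, uniformly in $x$. As $b$ is uniform, so has the set where $|\theta^{(a)}-\theta^{(a')}|<u|e^{\psi_a}-e^{\psi_{a'}}|$. There are fewer than $2P^2$ pairs. Hence there is $\beta_0=\beta_0(p,P)\in(0,1]$, not depending on $h$, such that on a set of measure at least $1/2$ all pairs satisfy
\[
|\theta^{(a)}-\theta^{(a')}|\ge\beta_0(\min\{1,x\}+y).
\]
On a window that straddles a switch from $a$ to $a'$, the mean is $\operatorname{Re}\exp(\mathrm ib+(1-s)\psi_a+s\psi_{a'})$ for some $s\in[0,1]$. It differs from $\theta^{(a)}$ by at most $\min\{2,x+y\}\le2|\theta^{(a)}-\theta^{(a')}|/\beta_0$. Thus $|\tau_i|\le2h/\beta_0$. Take $B=\max\{8P,8/\beta_0\}$ and $\beta=\beta_0/\sqrt B$.
\end{proof}

\begin{Lemma}\label{lem_var}
Let $(\cF_t)$ be a filtration and let $m$ be deterministic with $|m|\le1$. Suppose that $U(t)$ is $\cF_{t+h}$-measurable, $\E(U(t)\mid\cF_{t-h})=m(t)$ and $\|U(t)\|_{L^{2k}}\le C$. Then $\E|A(U)-A(m)|_\infty\le Cn^{-1/2}$.
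\end{Lemma}

\begin{proof}
Let $X_t$ be the difference between the integrands of $A_{l,s}(U)$ and $A_{l,s}(m)$. The arguments are at least $2h$ apart. Conditioning successively, starting from the last factor, gives $\E(X_t\mid\cF_{t-h})=0$. As $X_t$ is $\cF_{t+\Delta/2}$-measurable, $\E X_tX_{t'}=0$ for $|t-t'|\ge\Delta$. H\"older's inequality gives $\E X_t^2\le C$. The second moment of $T^{-1}\int X_t\dd t$ is therefore at most $C\Delta/T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_count}(a)]
Lemma~\ref{lem_var} applies to $U^\omega$ computed from $W^\vt$. The functions $\chi_\omega$ are bounded by one and $1$-Lipschitz. So by \eqref{eq_perturb}, passing from $W^\vt$ to $Z$ changes $A(U^\omega)$ by at most $C\cR$. Hence
\begin{equation}\label{eq_D}
D(\vt)\le D_0+C\cR\qquad\text{with }\E D_0\le Cn^{-1/2}.
\end{equation}
The rest of the argument is pathwise. By the definition of $\hat\vt$,
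\[
\int|A(m^{\omega,\vt})-A(m^{\omega,\hat\vt})|_\infty\dd\omega\le2D(\vt)+1/n .
\]
The set that Lemma~\ref{lem_faithful} provides for $\vt$ and $\hat\vt$ contains an $\omega$ at which the integrand is at most twice this bound. Fix such an $\omega$. Let $(\nu,\Lambda)$ and $(\nu',\Lambda')$ be the measures of Proposition~\ref{prop_prod} for the two signals, and let $S$ and $S'$ be their sets of levels.

By \eqref{eq_identity}, for $1\le s<l\le k$ and for $1\le l\le k$ respectively,
\[
\int x^sy^{l-s}\dd\Lambda=\frac B2(A_{l,s}-A_{l,l}),\qquad\int x^l\dd\nu=A_{l,l}-\sum_{s=1}^{l-1}(A_{l,s}-A_{l,l}).
\]
Furthermore $\nu(\R)=1-1/(2n)$ and $\int x^l\dd\Lambda=0$, while $|\int y^l\dd\Lambda|\le2/n$ because the sum telescopes. The same holds for $(\nu',\Lambda')$. So Proposition~\ref{prop_moment} applies with
\[
\eta=C(D(\vt)+1/n),\qquad\E\eta\le C\gamma .
\]
Take $g=\beta\eps/(2P)$. The clusters have diameter less than $\beta\eps$. By \eqref{eq_faithful}, every switch of either signal leads from one cluster to a different one. Consequently
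\[
\frac{|q-\hat q|}n=\Big|\sum_{K_1\ne K_2}(\Lambda-\Lambda')(K_1\times K_2)\Big|\le C\eta\,\eps^{-k}.
\]
Together with $q,\hat q\le n$ this proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_regimes}(a)]
Keep the notation of the last proof. Now $|S|=P(\vt)$ and $|S'|=P(\hat\vt)$. Within each set the points are at least $\beta\eps$ apart, and each has weight at least $\kappa/4$.

Suppose that $|S|<|S'|$; the opposite case is symmetric. Then some point of $S'$ has distance at least $\beta\eps/2$ from $S$. Also $\pi$ has degree at most $P-1$, so \eqref{eq_star} applies with $f=\pi$ and gives
\[
\frac\kappa4\Big(\frac{\beta\eps}2\Big)^{2P-2}\le\int\pi^2\dd\nu'\le C\eta .
\]
Markov's inequality yields the first assertion.

For the second we show that $\cL(\vt,\hat\vt)\le C\eta\eps^{-k}$. Since $\cL\le1$, we may assume $\eta\le c\eps^k$, and then $|S|=|S'|$. For $y\in S'$, at most one point of $S$ is closer to $y$ than $\beta\eps/2$. So \eqref{eq_point} gives
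\[
\operatorname{dist}(y,S)\le C\eta\eps^{-(2P-2)}<g .
\]
A cluster contains at most one point of each set. It therefore contains exactly one of each, and this matches the regimes. By \eqref{eq_faithful}, matched drifts differ by at most $C\eta\eps^{-(2P-2)}\Delta^{-1/2}\le Cd\,\eta\eps^{-k}$. For distinct clusters, $n\Lambda(K_1\times K_2)$ is the corresponding transition count. Proposition~\ref{prop_moment} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_mart}]
We verify the conclusion of Lemma~\ref{lem_faithful} and the bound $\E D(\vt)\le Cn^{-1/2}$. The two preceding proofs then apply unchanged.

For the linear functions $\chi_\omega$ we have $|m^{\omega,\vt}|\le1$ and $\tau_i=h/2$. For every $x\in\R^p$ and $u>0$, the set where $|\langle v,x\rangle|<u\|x\|$ has measure at most $Cu$. This gives \eqref{eq_faithful} on a set of measure at least $1/2$.

Let $(\cF_t)$ be the filtration of $Z$, and put $e(t)=\langle v,\E(\xi_t\mid\cF_{t-h})\rangle/M$. Lemma~\ref{lem_var} applies to $U^\omega-e$. Since $\|e(t)\|_{L^{2k}}\le n^{-1/2}$, H\"older's inequality gives $\E|A(U^\omega)-A(U^\omega-e)|_\infty\le Cn^{-1/2}$.
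\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_infty}(a)]
Let $\Phi$ be the characteristic function of the uniform law on the unit ball, and let $N=\max\{1,\lfloor\lambda\eps/3\rfloor\}$. For $f$ as in \eqref{eq_f} we have $F(x)=\Phi(\lambda x/N)^N$. The vectors $\sqrt{h/2}(\mu_i-\mu_{i-1})$ have norm at least $\eps/3$, and $\sup_{\|x\|\ge1}|\Phi(x)|<1$. So $|F|\le Ce^{-c\lambda\eps}$ at these vectors; for $\lambda\eps<3$ this is trivial. By Proposition~\ref{prop_gap}, the bias for $Z=W^\vt$ is at most $Cqe^{-c\lambda\eps}$.

In that case the integrand in \eqref{eq_qtilde} is bounded by $2e^{\lambda^2/2}$, and its values at times at least $\Delta$ apart are independent. Hence the variance is at most $Cne^{\lambda^2}$. Next, $|f(y)-f(y')|\le2\lambda e^{\lambda^2/2}\min\{1,\|y-y'\|\}$. By \eqref{eq_perturb}, passing from $W^\vt$ to $Z$ changes $\tilde q$ by at most $Cn\lambda e^{\lambda^2/2}\cR$. This proves the first bound. For $\lambda^2=\log(1/\gamma)$, use $\gamma\lambda e^{\lambda^2/2}=\lambda e^{-\lambda^2/2}\le Ce^{-\lambda\eps}$.
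\end{proof}

\subsection{Proofs of Section \ref{sec_rates}: lower bounds}
Throughout this subsection $\eps=d\sqrt\Delta$. Fix $J\subset\{1,\dots,n\}$. A finitely supported law $\nu$ on $\R$ \emph{generates} a random signal as follows. Let $X_j$, $j\in J$, be independent with law $\nu$, and put $X_j=0$ for $j\notin J$. On the cell $I_j$, the drift is $\Delta^{-1/2}X_j$ times the first unit vector, and the covariance is the identity. Neighbouring cells with equal drift are merged.

Let $\varphi$ be the standard normal density and $\varphi_\nu=\nu*\varphi$. Put $H(\nu,\nu')^2=\int(\sqrt{\varphi_\nu}-\sqrt{\varphi_{\nu'}})^2$, and let $b_l$ be the $l$th moment of $\nu-\nu'$. Expansion in Hermite polynomials gives $\int(\varphi_\nu-\varphi_{\nu'})^2/\varphi=\sum_lb_l^2/l!$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq_H1}
H(\nu,\nu')^2\le\int|\varphi_\nu-\varphi_{\nu'}|\le\Big(\sum_lb_l^2/l!\Big)^{1/2}.
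\end{equation}
If $\nu$ is centred with variance at most $C$, then $\varphi_\nu\ge c\varphi$ by Jensen's inequality. In that case also
\begin{equation}\label{eq_H2}
H(\nu,\nu')^2\le\int(\varphi_\nu-\varphi_{\nu'})^2/\varphi_\nu\le C\sum_lb_l^2/l!.
\end{equation}

\begin{Lemma}\label{lem_two}
Let $H(\nu,\nu')\le\gamma/4$. There are processes $Z$ and $Z'$ with random signals generated by $\nu$ and $\nu'$ such that each satisfies Assumption~\ref{ass_inv} conditionally on its signal, and their laws are at most $1/2$ apart in total variation.
\end{Lemma}

\begin{proof}
Let $W$ and $W'$ be the processes $W^\vt$ for the two random signals. For $j\in J$, let $Y_j$ and $Y_j'$ be the increments of their first coordinates over $I_j$, divided by $\sqrt\Delta$. These are i.i.d.\ with densities $\varphi_\nu$ and $\varphi_{\nu'}$. The paths are determined by them and by further independent Gaussian noise, including the Brownian bridges within the cells, whose law does not depend on the signal.

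If $\rho\le n^{-1/2}$, take $Z=W$ and $Z'=W'$. The total variation distance is at most $\sqrt nH(\nu,\nu')\le1/2$.

Otherwise $H(\nu,\nu')\le\rho/2$. Couple $(X_j,Y_j)$ with $(X'_j,Y'_j)$, independently over $j$, so that $\Prob(Y_j\ne Y_j')\le\rho/2$. Use the same further noise for both paths. Their increments then agree within every cell except those with $Y_j\ne Y'_j$. By Markov's inequality, the event
\[
\E\big(n^{-1}\#\{j\in J:Y_j\ne Y_j'\}\mid X'_1,\dots,X'_n\big)\le\rho
\]
has probability at least $1/2$. It depends only on the second signal. Put $Z=W$, and put $Z'=W$ on this event and $Z'=W'$ otherwise.
\end{proof}

We use the lemma in the usual way. Suppose that each of the two signals, with probability at least $0.9$, lies in the class and has its target parameter in a fixed set, and that these two sets are $2s$ apart. Then any estimator errs by at least $s$ with probability at least $(1-0.5-0.2)/2>1/7$ for some admissible signal and process.

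\begin{proof}[Proof of Theorem \ref{thm_count}(b)]
Consider measures $\sum_{a=1}^Pw_a\delta_{x_a}$ with positive weights and distinct atoms. The map from $(w,x)$ to the moments of orders $0,\dots,k$ is a local diffeomorphism, since its Jacobian is a confluent Vandermonde matrix with rescaled columns. Start from $x_a=2a$ and a probability vector $w$. We obtain a smooth curve of laws $G_t$, $0\le t\le t_0$, whose moments up to order $k-1$ are constant and whose $k$th moment has derivative one.

For a polynomial $f$ of degree at most $k$, the derivative of $\int f\dd G_t$ at $t=0$ is the coefficient of $x^k$ in $f$. By the residue theorem, applied to $f(x)/\prod_a(x-x_a)^2$, this means
\[
\sum_a\big(\dot w_af(x_a)+w_a\dot x_af'(x_a)\big)=\sum_a\frac{\mathrm d}{\mathrm dx}\Big[f(x)\prod_{a'\ne a}(x-x_{a'})^{-2}\Big]_{x=x_a}.
\]
The values $f(x_a)$ and $f'(x_a)$ can be prescribed freely. Hence $\dot x_a>0$ for all $a$, the vector $\dot w$ does not depend on $w$, $\sum_a\dot w_a=0$ and $\dot w_P<0$. Choose $w_a=1/P+s\dot w_a$ with a small fixed $s>0$. Then $\sum_aw_a(t)^2$ has derivative $2s\|\dot w\|^2>0$ at zero.

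Centre all $G_t$ by their common mean. For $t_0$ small, the atoms of $G_t$ are more than one apart, and each has moved by between $ct$ and $1/4$. The weights are at least $1/(2P)$ if $s$ is small, and $\sum_aw_a(t)^2-\sum_aw_a(0)^2\ge ct$.

Let $J=\{1,\dots,n\}$, and let $\nu$ and $\nu'$ be the images of $G_0$ and $G_t$ under multiplication by $\eps$. The generated signals lie in $\Theta_P$. We have $b_l=0$ for $l<k$ and $|b_l|\le t(C\eps)^l$ otherwise, so $H(\nu,\nu')\le Ct\eps^k$ by \eqref{eq_H2}. Lemma~\ref{lem_two} thus applies for
\[
t=c\min\{1,\gamma\eps^{-k}\}.
\]
The number of change points has mean $(n-1)(1-\sum_aw_a^2)$ and variance at most $n$. The two means differ by at least $ctn$. Since $t\sqrt n\ge c\min\{\sqrt n,\eps^{-k}\}$, this exceeds any given multiple of $\sqrt n$ once $n$ is large and $\eps$ is small. By Chebyshev's inequality, the two counts lie with probability at least $0.9$ in sets that are $ctn$ apart.
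\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_regimes}(b)]
For small $\kappa$ and large $n$, the signals of the last proof lie in $\Theta_P^*$ and use all their atoms with probability at least $0.9$. Their sets of drifts then have Hausdorff distance at least $ctd$. The loss $\cL$ dominates the minimum of one and the Hausdorff distance divided by $d$. This proves the first assertion.

For the second, replace $G_t$ by the Gauss quadrature of $G_0$ with $P-1$ nodes. It has the same moments up to order $2P-3$. Rescale both laws by a constant so that the atoms of each are at least one apart, and then by $\eps$. Now \eqref{eq_H2} gives $H(\nu,\nu')\le C\eps^{2P-2}\le\gamma/4$. With probability at least $0.9$, the signals lie in $\Theta_P^*$ and have $P$ and $P-1$ regimes respectively.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_infty}(b)]
Let $L=\lceil C\log(1/\gamma)\rceil\ge4$. Let $s_0,\dots,s_L$ be the extremal points of the Chebyshev polynomial $T_L$, transferred to the interval $[\eps^2,\eps^2+L/4]$, and let $\ell_j$ be the associated Lagrange polynomials. The numbers $\ell_j(0)$ alternate in sign, so
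\[
\sum_j|\ell_j(0)|=T_L(1+8\eps^2/L)=\cosh\big(2L\operatorname{arsinh}(2\eps/\sqrt L)\big)\le e^{4\eps\sqrt L}.
\]
The signed measure $\delta_0-\frac12\sum_j\ell_j(0)(\delta_{\sqrt{s_j}}+\delta_{-\sqrt{s_j}})$ annihilates all polynomials of degree at most $2L$. Let $\nu$ and $\nu'$ be its positive and negative parts, normalised to mass one. Then $\nu\{0\}\ge e^{-4\eps\sqrt L}$ and $\nu'\{0\}=0$, and all other atoms have modulus between $\eps$ and $\sqrt{L/2}$. Hence
\[
\sum_l\frac{b_l^2}{l!}\le4\sum_{l>2L}\frac{(L/2)^l}{l!}\le4\sum_{l>2L}(e/4)^l .
\]
By \eqref{eq_H1}, $H(\nu,\nu')\le\gamma/4$ if the constant in $L$ is large enough.

Let $J$ consist of the even $j<n$. The generated signals lie in $\Theta_\infty$, and $q=2\#\{j:X_j\ne0\}$. Under $\nu'$ this equals $2|J|$. Under $\nu$ it is at most $2|J|-|J|\nu\{0\}$ with probability at least $0.9$, because $|J|\nu\{0\}\ge cn\exp(-C\sqrt{\log n})$ is large. Lemma~\ref{lem_two} gives the result.
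\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_sup}]
The coupling errors must now be small in every cell, and they must not accumulate. We therefore use patterns with a fixed sum.

Take $G_0$ and $G_t$ from the proof of Theorem~\ref{thm_count}(b), for a fixed $t\in(0,t_0]$. Together they have $2P$ distinct atoms, and their sums of squared weights differ. Equality of their moments of orders $1,\dots,k-1$ is a system of equations whose Jacobian with respect to the atoms is a rescaled Vandermonde matrix of full row rank. By the implicit function theorem, we can perturb both laws so that all weights become multiples of $1/N$ for some $N=N(P)$, while these properties persist. Centre them again.

Each law is now the empirical distribution of $N$ numbers. Let $X,X'\in\R^N$ be uniformly random orderings of the two lists. Both lie in the hyperplane $\mathcal H=\{y:\sum_jy_j=0\}$. A mixed moment of order less than $k$ is a symmetric polynomial of degree less than $k$ in the list. It is therefore a function of the first $k-1$ power sums, and is the same for $X$ and $X'$.

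Let $\varphi$ now be the standard normal density on $\mathcal H$, and put $f_0=\E\varphi(\cdot-\eps X)$ and $f_1=\E\varphi(\cdot-\eps X')$. The remainder in the Taylor expansion of $\varphi(y-\eps x)$ up to order $k-1$ is the divergence of
\[
V_x(y)=-\eps x\int_0^1\frac{(1-s)^{k-1}}{(k-1)!}\,\langle-\eps x,\nabla\rangle^{k-1}\varphi(y-s\eps x)\dd s .
\]
The polynomial terms cancel, so $f_0-f_1=\operatorname{div}V$ with $V=\E V_X-\E V_{X'}$. Following \citet{Moser}, put $f_s=(1-s)f_0+sf_1$. These densities solve the continuity equation with velocity field $V/f_s$. For a locally Lipschitz velocity field that is integrable against the solution, the flow exists from almost every starting point and transports $f_0$ to $f_1$ \citep[Proposition~8.1.8]{AGS}. This applies here, as $V/f_s$ is smooth and $V$ is integrable.

The assumptions imply $\eps^2\log n\le1$. On the ball $\|y\|\le4\sqrt{\log n}$, the densities $f_s$ and the shifted densities above are therefore comparable to $\varphi$. There the speed is at most $C\eps^k(\log n)^{P-1}$, which is an arbitrarily small multiple of $r/\sqrt\Delta\le1$ if the constant in the theorem is small. A point drawn from $f_0$ has norm at most $3\sqrt{\log n}$ except with probability $n^{-2}$. Such a point stays in the ball, so its displacement obeys the same bound.

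Generate two signals from independent copies of $\eps X$ and of $\eps X'$ on successive groups of $N$ cells, cutting the last group at $T$. Both lie in $\Theta_P$. In each group, couple the $\mathcal H$-components of the vectors of normalised increments by the flow. Draw the patterns from their conditional laws given these components, and use the same remaining Gaussian noise for both paths. The difference of the paths $W$ and $W'$ is then linear on each cell and vanishes at the end of each complete group. Hence $\sup_t\|W_t-W'_t\|\le r$ with probability at least $1-1/n$.

Put $Z=W$, and put $Z'=W$ on this event and $Z'=W'$ otherwise. Both are admissible conditionally on their signals, and their laws are at most $1/n$ apart in total variation. For each signal, $q/n$ converges in probability to $(1+1/N)(1-\sum_aw_a^2)$. The two limits differ, which proves the theorem.
\end{proof}

\end{document}
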